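\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bTheta}{\boldsymbol\Theta}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}[2]{D_{KL}\{#1\,\|\,#2\}}

\title{\bf\Large An Elementary Proof and a Correction of the Variational Error Bound for Dynamic Latent Space Models with Bayesian P-Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

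\begin{abstract}
Latent space models for dynamic networks can be fitted quickly by combining P-spline priors with variational inference. For $n$ nodes, $M$ time points, and $L$-Lipschitz latent functions, Loyal (2024) stated that the variational posterior mean of the log-odds has mean squared error of order $\max\{(L/nM)^{2/5},\log(nM)/nM\}$. We derive this rate from two short lemmas, without prior mass estimates, Gaussian small-ball theory, or spline approximation theorems. The last step of the original proof tacitly assumes that the log-odds are bounded under the variational posterior. We recover the stated bound under a weaker moment condition, which holds automatically for a truncated prior. For the original prior, we obtain the same rate without that condition when the log-odds are clipped before averaging. Lastly, we show that the statement cannot be proved exactly as printed: in an example that meets all of its hypotheses, the error of the unclipped mean diverges.
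\end{abstract}

\section{Introduction}

A dynamic network records the relations among a set of nodes at several points in time. The continuous-time latent space model (LSM) of \citet{durante2014} explains these relations through inner products of latent trajectories. \citet{loyal2024} expanded the trajectories in B-splines, gave the coefficients random walk priors in the manner of \citet{lang2004}, and approximated the fractional posterior by a product distribution. Theorem 1 of that paper, its main theoretical result, is an error bound for the resulting estimate of the log-odds that adapts to the temporal variation of the truth.\footnote{We refer throughout to the arXiv version of January 2024. We have not consulted the later version in \emph{Bayesian Analysis}.}

The theory behind such bounds starts from inequalities for fractional posteriors \citep{bhattacharya2019} and their variational counterparts \citep{alquier2020,yang2020}. \citet{liu2022} and \citet{zhao2024} applied it to discrete-time LSMs. The only proof we know for the P-spline model is that of \citet{loyal2024}, which follows \citet{zhao2024}. It first bounds the prior mass of a Kullback-Leibler (KL) neighborhood. This requires simultaneous spline approximation and derivative estimates, a shift inequality for Gaussian measures, and a small-ball bound for an interpolated random walk adapted from \citet{shao1993}. The result is then passed to a general risk bound of \citet{yang2020}.

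Our first contribution is a proof that skips the prior mass calculation. We evaluate the variational objective at a random walk centered on sampled values of the truth. The walk stays near its center with probability at least one half by Kolmogorov's inequality, and its divergence from the prior is a sum of univariate Gaussian divergences. The individual devices are not new. Gaussian trial distributions and the argument behind our Lemma~\ref{lem:oracle} are found in \citet{alquier2020}. Confining the variance parameters to short intervals and applying the chain rule is the idea of \citet{zhao2024}, also used by \citet{loyal2024}. Taking function values as spline coefficients goes back to Schoenberg \citep[see][]{deboor1978}.

Our second contribution is a correction. The original proof ends by converting a R\'enyi divergence into squared error with its Lemma S.9, which requires both log-odds to be bounded. The variational posterior does not have bounded support. \citet{zhao2024} avoid this difficulty by truncating their prior, and \citet{khribch2024} note the analogous obstruction in logistic regression. We show that it affects the statement as well as the proof, because the printed theorem is false. Accordingly, we prove the bound, at the full rate and for all observation times, under a weakening of the boundedness that its proof uses. We also give two forms that need no such condition.

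Section~\ref{sec:model} recalls the model and the prior. Section~\ref{sec:vi} states the error bounds and the counterexample, and Section~\ref{sec:disc} concludes. The proofs are in the supplementary material that follows the references.

\section{The Model and the Prior}\label{sec:model}

\subsection{Notation}

We write $\|\cdot\|_F$ for the Frobenius norm and $\KL{q}{p}$ for the KL divergence, and we set $N=nM\geq2$. The relation $A\lesssim B$ means $A\leq CB$, where $C$ depends only on quantities declared fixed. In particular, $C$ does not depend on $n$, $M$, or the observation times. We write $A\asymp B$ when $A\lesssim B\lesssim A$.

\subsection{The Dynamic LSM and Its Spline Expansion}

The data $\cY$ are symmetric binary $n\times n$ matrices observed at times $t_1,\dots,t_M\in[0,1]$. For $i\leq j$ and $1\leq m\leq M$, the entries $Y_{ij,t_m}$ are independent Bernoulli variables with log-odds
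\begin{equation}\label{eq:model}
[\bTheta_{t_m}]_{ij}=\bbeta(t_m)^\top\bx_{ij,t_m}+\bu_i(t_m)^\top\bu_j(t_m).
\end{equation}
Here $\bx_{ij,t_m}=\bx_{ji,t_m}\in\mathbb{R}^p$ are given covariates, $\bu_i(t)\in\mathbb{R}^d$, and $p$ and $d$ are fixed.

The $nd+p$ latent functions are modeled as $u_{ih}(t)=\bw_{ih}^\top\bb(t)$ and $\beta_k(t)=\bw_k^\top\bb(t)$. We call each coefficient vector a \emph{block} and collect the blocks in $\cW$. The basis $\bb=(b_1,\dots,b_\ell)^\top$ consists of B-splines of fixed degree $r\geq1$ with $K$ equally spaced internal knots, so $\ell=K+r+1$ and the knot spacing is $\eta=1/(K+1)$. We only use the following facts \citep{deboor1978}. The $b_g$ are nonnegative and sum to one on $[0,1]$. Each $b_g$ vanishes outside $[(g-r-1)\eta,g\eta]$ and is a polynomial of degree at most $r$ between consecutive knots.

\subsection{Prior Specification}

For a block $\bw$, define the increments $z_1=w_1$ and $z_g=w_g-w_{g-1}$ for $2\leq g\leq\ell$. Under the first-order P-spline prior $\Pi$, the variance parameters $\brho=(\{\nu_h\}_{h=1}^d,\{\sigma_i^2\}_{i=1}^n,\{\sigma_{\beta_k}^2\}_{k=1}^p)$ are independent and have fixed gamma distributions, with one distribution shared by all the $\sigma^2$. Given $\brho$, all increments of all blocks are independent, and $z_g\sim N(0,v_g)$ with
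\[
(v_1,\dots,v_\ell)=
\begin{cases}
(\nu_1\cdots\nu_h)^{-1}(\tau^2,\sigma_i^2,\dots,\sigma_i^2)&\text{for the block }\bw_{ih},\\
(\tau_\beta^2,\sigma_{\beta_k}^2,\dots,\sigma_{\beta_k}^2)&\text{for the block }\bw_k.
\end{cases}
\]
The constants $\tau,\tau_\beta>0$ are fixed. For $H\in(0,\infty]$, let $\Pi_H$ be $\Pi$ conditioned on every basis coefficient having absolute value at most $H$. Thus $\Pi_\infty=\Pi$ is the prior in Theorem 1 of \citet{loyal2024}, and a finite $H$ gives a truncation like that of \citet{zhao2024}. One proof covers both cases.

\section{Variational Inference}\label{sec:vi}

\subsection{The $\alpha$-Variational Posterior}

Fix $\alpha\in(0,1)$. The fractional posterior is proportional to $p(\cY\mid\cW)^\alpha\,\Pi_H(d\cW,d\brho)$, where $p(\cY\mid\cW)$ is the likelihood. Let $\cQ$ be the family of all distributions under which the blocks and the coordinates of $\brho$ are mutually independent. An $\alpha$-variational posterior $\hat q$ is any member of $\cQ$ that minimizes the KL divergence to the fractional posterior. The point estimate is $\hat\bTheta_{t_m}=\E_{\hat q}[\bTheta_{t_m}]$. Appendix~\ref{app:aux} confirms that both are well defined.

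\subsection{Theoretical Properties}

Let $\mathbb{P}_0$ be the law of the data under model (\ref{eq:model}) with true latent functions $u_{0ih}$ and $\beta_{0k}$ and true log-odds $\bTheta_{0t_m}$.

\begin{assump}\label{a:bdd}
The true latent functions are bounded in absolute value by a fixed $K_0$.
\end{assump}
\begin{assump}\label{a:lip}
The true latent functions are $L$-Lipschitz, where $L\geq0$ may depend on $n$ and $M$ but has a fixed upper bound.
\end{assump}
\begin{assump}\label{a:x}
The covariates satisfy $\|\bx_{ij,t_m}\|_2\leq K_x$ for a fixed $K_x$.
\end{assump}

These are the assumptions of \citet{loyal2024}. The uniformity of $K_0$ in $n$ is implicit there, and enters as the constant $C_2$ in the proof of Lemma S.2. The assumptions imply that the true log-odds are bounded by $T_0=\sqrt p\,K_xK_0+dK_0^2$. Theorem 1 of that paper asserts that, for $H=\infty$, $\ell\asymp N^{1/5}$, and almost all observation times,
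\begin{equation}\label{eq:claim}
\frac1{Mn^2}\sum_{m=1}^M\|\hat\bTheta_{t_m}-\bTheta_{0t_m}\|_F^2\lesssim\epsilon^2,
\qquad
\epsilon^2=\max\left\{\left(\frac L{nM}\right)^{2/5},\frac{\log nM}{nM}\right\},
\end{equation}
with $\mathbb{P}_0$-probability tending to one. We prove the following.

\begin{theorem}[Error bound for the log-odds]\label{thm:main}
Suppose Assumptions \ref{a:bdd}--\ref{a:x} hold and $\ell\asymp N^{1/5}$. Fix $\alpha\in(0,1)$ and $H\in[K_0+1,\infty]$, and put $\hat V=\max_{i,j,m}\E_{\hat q}\{[\bTheta_{t_m}]_{ij}^2\}$. For every choice of observation times, with $\mathbb{P}_0$-probability at least $1-2/(n\log N)$,
\begin{align}
\frac1{Mn^2}\sum_{m=1}^M\sum_{i,j}\E_{\hat q}\min\left\{[\bTheta_{t_m}-\bTheta_{0t_m}]_{ij}^2,\,1\right\}&\lesssim\epsilon^2,\label{eq:capped}\\
\frac1{Mn^2}\sum_{m=1}^M\|\hat\bTheta_{t_m}-\bTheta_{0t_m}\|_F^2&\lesssim(1+\hat V)\,\epsilon^2.\label{eq:frob}
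\end{align}
In particular, on this event (\ref{eq:claim}) holds whenever $\hat V\lesssim1$, which is always the case if $H<\infty$.
\end{theorem}

\noindent The quantity $\hat V$ depends only on the fitted distribution. Bounding it is weaker than bounding the log-odds on the support of $\hat q$, which is what the original proof needs. One can also keep the original prior and remove $\hat V$ by clipping, a device that \citet{alquier2020} used for matrix completion.

\begin{corollary}[Error bound for the clipped mean]\label{cor:clip}
Fix $T\geq T_0$, and let $[\tilde\bTheta_{t_m}]_{ij}$ be the mean under $\hat q$ of the projection of $[\bTheta_{t_m}]_{ij}$ onto $[-T,T]$. On the event of Theorem~\ref{thm:main}, including when $H=\infty$,
\[
\frac1{Mn^2}\sum_{m=1}^M\|\tilde\bTheta_{t_m}-\bTheta_{0t_m}\|_F^2\lesssim\epsilon^2 .
\]
\end{corollary}

\subsection{Failure of the Unqualified Bound}\label{sec:counter}

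The factor $1+\hat V$ cannot be deleted when $H=\infty$. Take $d=1$, $p=2$, and $f(t)=\max(t-1/2,0)$, and let the truth be
\[
u_{0i}(t)=(-1)^i,\qquad\bbeta_0(t)=(f(t),0)^\top .
\]
Set $n_0=1$, $n_\kappa=2^{n_{\kappa-1}}$, and $B_\kappa=n_\kappa^{1.16}$, and define the covariates by
\[
\bx_{11,t}=(0,1)^\top,\qquad
\bx_{ij,t}=(1,f(t)/B_\kappa)^\top\quad\text{if }n_{\kappa-1}<\max(i,j)\leq n_\kappa .
\]
Neither the truth nor the covariate array changes with the size of the network. Assumptions \ref{a:bdd}--\ref{a:x} hold with $K_0=L=1$ and $K_x=\sqrt2$.

\begin{proposition}[Inconsistency of the unclipped mean]\label{prop:counter}
In this example, let $H=\infty$, $n=n_\kappa$, and $M=\lceil n^{0.3}\rceil$, and use cubic splines with an even number $K\asymp N^{1/5}$ of internal knots. Suppose every point of $[0,1]$ is within $n^{-0.28}$ of an observation time. Then, for each $\alpha\in(0,1)$, with $\mathbb{P}_0$-probability tending to one as $\kappa\to\infty$,
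\[
\frac1{Mn^2}\sum_{m=1}^M\|\hat\bTheta_{t_m}-\bTheta_{0t_m}\|_F^2\gtrsim n^{0.02}.
\]
\end{proposition}

\noindent Equally spaced times meet the condition for large $\kappa$, and so does almost every sequence of times. Indeed, $M$ independent uniform times leave one of $J=\lceil n^{0.28}\rceil$ equal cells empty with probability at most $Je^{-M/J}$, which is summable in $\kappa$. Excluding a null set of times therefore does not rescue (\ref{eq:claim}).

The reason for the failure is that splines cannot reproduce the kink of $f$, whereas the second covariate can if its coefficient is near $B_\kappa$. The resulting small gain on almost every dyad outweighs the loss on the few remaining ones, because the logistic loss grows only linearly. The Frobenius norm charges those few dyads quadratically.

\section{Discussion}\label{sec:disc}

The adaptive rate for the P-spline LSM follows from evaluating the variational objective at one explicit distribution. Changing two factors of that distribution shows why squared error in the log-odds needs clipping, truncation, or a moment bound.

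Two questions remain. First, our example has a covariate of very high leverage. It violates the stable rank condition that \citet{loyal2024} adds for his Corollary 1, though not for his Theorem 1. We do not know which conditions on the design restore (\ref{eq:claim}) for the untruncated prior. Second, like the original result, ours concern the global variational optimum, and they say nothing about the convergence of an algorithm to it.

\begin{thebibliography}{99}

\bibitem[Alquier and Ridgway(2020)]{alquier2020}
Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Annals of Statistics}, 48(3):1475--1497.

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Annals of Statistics}, 47(1):39--66.

\bibitem[Bishop(2006)]{bishop2006}
Bishop, C.~M. (2006). \emph{Pattern Recognition and Machine Learning}. Springer.

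\bibitem[de~Boor(1978)]{deboor1978}
de~Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer.

\bibitem[Durante and Dunson(2014)]{durante2014}
Durante, D. and Dunson, D.~B. (2014). Nonparametric Bayes dynamic modelling of relational data. \emph{Biometrika}, 101(4):883--898.

\bibitem[Khribch and Alquier(2024)]{khribch2024}
Khribch, E.~M. and Alquier, P. (2024). Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.

\bibitem[Lang and Brezger(2004)]{lang2004}
Lang, S. and Brezger, A. (2004). Bayesian P-splines. \emph{Journal of Computational and Graphical Statistics}, 13(1):183--212.

\bibitem[Liu and Chen(2022)]{liu2022}
Liu, Y. and Chen, Y. (2022). Variational inference for latent space models for dynamic networks. \emph{Statistica Sinica}, 32(4):2147--2170.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30(3):307--358.

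\bibitem[Loyal(2024)]{loyal2024}
Loyal, J.~D. (2024). Fast variational inference of latent space models for dynamic networks using Bayesian P-splines. arXiv:2401.09715.

\bibitem[Shao(1993)]{shao1993}
Shao, Q.-M. (1993). A note on small ball probability of a Gaussian process with stationary increments. \emph{Journal of Theoretical Probability}, 6:595--602.

\bibitem[Yang et~al.(2020)]{yang2020}
Yang, Y., Pati, D., and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. \emph{Annals of Statistics}, 48(2):886--905.

\bibitem[Zhao et~al.(2024)]{zhao2024}
Zhao, P., Bhattacharya, A., Pati, D., and Mallick, B.~K. (2024). Structured optimal variational inference for dynamic latent space models. \emph{Journal of Machine Learning Research}, 25(259):1--55.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

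\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

Index the observations by $a=(i,j,m)$ with $i\leq j$. Write $Y_a$ for the edge variable, $\theta_a$ for its true log-odds, and $\theta_a+\Delta_a$ for its log-odds under $\cW$. With $A(y)=\log(1+e^y)$, define
\[
R_a=A(\theta_a+\Delta_a)-A(\theta_a)-Y_a\Delta_a,\qquad R=\sum_aR_a,\qquad S=\sum_a\min(\Delta_a^2,1).
\]
Thus $R$ is the negative log-likelihood ratio, and it is bounded below as a function of $\cW$. Let $\cQ_H$ consist of the members of $\cQ$ under which all coefficients are at most $H$ in absolute value. After dropping terms that do not involve $q$, the definition of $\hat q$ says that it minimizes
\[
F(q)=\alpha\,\E_qR+\KL q\Pi\qquad\text{over }q\in\cQ_H .
\]
We will use the following standard consequence of Jensen's inequality, valid for any measurable $\varphi$ that is bounded on one side:
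\begin{equation}\label{eq:entropy}
\E_q\varphi\leq\KL q\Pi+\log\E_\Pi e^\varphi .
\end{equation}

\begin{lemma}[Comparison with a trial distribution]\label{lem:oracle}
Suppose $|\theta_a|\leq T_0$ for all $a$. Let $q\in\cQ_H$ and $\Lambda>0$ be nonrandom and satisfy
\[
\KL q\Pi+\sum_a\E_q\min(\Delta_a^2,|\Delta_a|)\leq\Lambda .
\]
Then $\E_{\hat q}S\lesssim\Lambda$ with $\mathbb{P}_0$-probability at least $1-2/\Lambda$.
\end{lemma}

\begin{proof}
Since $\E_0e^{yY_a}=e^{A(\theta_a+y)-A(\theta_a)}$, we have $\E_0e^{-\alpha R_a}=e^{-G(\Delta_a)}$, where
\[
G(y)=\alpha A(\theta_a+y)+(1-\alpha)A(\theta_a)-A(\theta_a+\alpha y).
\]
Here $G(0)=0$, and $G'(y)=\alpha\{A'(\theta_a+y)-A'(\theta_a+\alpha y)\}$ has the sign of $y$. For $|y|\leq1$, the mean value theorem gives $|G'(y)|\geq2c|y|$, where $2c=\alpha(1-\alpha)\min_{|\theta|\leq T_0+1}A''(\theta)>0$. Hence $G(y)\geq c\min(y^2,1)$ for all $y$. By independence and Fubini's theorem, $Z=\E_\Pi e^{cS-\alpha R}$ satisfies $\E_0Z\leq1$. Equation (\ref{eq:entropy}) and the optimality of $\hat q$ give
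\[
c\,\E_{\hat q}S\leq F(\hat q)+\log Z\leq F(q)+\log Z .
\]

Next, $R_a\leq|\Delta_a|$ because $|A'-Y_a|\leq1$, and $R_a\leq\{A'(\theta_a)-Y_a\}\Delta_a+\Delta_a^2$ because $A''\leq1/4$. Using the first bound when $|\Delta_a|>1$ and the second otherwise, we get
\[
F(q)\leq\Lambda+|X|,\qquad X=\sum_a\{A'(\theta_a)-Y_a\}\,\E_q[\Delta_a1\{|\Delta_a|\leq1\}].
\]
The terms of $X$ are independent and centered, so $\E_0X^2\leq\sum_a\E_q[\Delta_a^21\{|\Delta_a|\leq1\}]\leq\Lambda$. By the Markov and Chebyshev inequalities, each of the events $\log Z>\Lambda$ and $|X|>\Lambda$ has probability at most $1/\Lambda$. Outside these events, $c\,\E_{\hat q}S\leq3\Lambda$.
\end{proof}

\subsection{The Trial Distribution}

\begin{lemma}\label{lem:trial}
Assign to each block an $L$-Lipschitz target function $f:[0,1]\to[-K_0,K_0]$. For every $\delta\in(0,1]$ there is a $q\in\cQ_{K_0+1}$ such that, $q$-almost surely,
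\[
\sup_{t\in[0,1]}|\bw^\top\bb(t)-f(t)|\lesssim\delta+L/\ell\quad\text{for every block},
\]
and $\KL q\Pi\lesssim n\{\log(\ell/\delta)+L^2/\delta^2\}$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $s^2=\delta^2/(2\ell)$ and $I(y)=[y,(1+1/\ell)y]$. Let each $\nu_h$ be uniform on $I(1)$, and let each $\sigma_i^2$ and $\sigma_{\beta_k}^2$ be uniform on $I(s^2)$. For a block with target $f$, set $w_g^*=f(g/\ell)$, and let $z_g^*$ be the increments of $\bw^*$. Let $\phi$ be the density under which $\bw$ has independent $N(z_g^*,s^2)$ increments. By Kolmogorov's maximal inequality, the event $E=\{\max_g|w_g-w_g^*|\leq\delta\}$ has $\phi(E)\geq1-\ell s^2/\delta^2=1/2$. Let $q(\bw)$ be $\phi$ conditioned on $E$. The product $q$ of these factors belongs to $\cQ_{K_0+1}$.

\emph{Approximation.} If $b_g(t)>0$, then $t$ and $g/\ell$ both lie in $[(g-r-1)\eta,g\eta]$. Therefore, on $E$,
\[
|\bw^\top\bb(t)-f(t)|\leq\sum_gb_g(t)|w_g-f(t)|\leq\delta+(r+1)\eta L\lesssim\delta+L/\ell .
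\]

\emph{Divergence.} By the chain rule,
\begin{equation}\label{eq:chain}
\KL q\Pi=\sum_{\rho\in\brho}\KL{q(\rho)}{p(\rho)}+\sum_{\text{blocks}}\E_{q(\brho)}\KL{q(\bw)}{p(\bw\mid\brho)},
\end{equation}
where $p$ denotes the prior densities. There are $O(n)$ terms, so it is enough to bound each of them by a multiple of $\log(\ell/\delta)+L^2/\delta^2$. A fixed gamma density satisfies $-\log p(y)\lesssim y+|\log y|$, so
\begin{equation}\label{eq:gamma}
\KL{\text{Uniform on }I(y)}{p}\lesssim\log\ell+y+|\log y|.
\end{equation}
For $y=1$ and $y=s^2$, this is $O\{\log(\ell/\delta)\}$.

For a block, write $p=p(\bw\mid\brho)$. Since $\phi\log(\phi/p)\geq-p$, we have $\int_E\phi\log(\phi/p)\leq\KL\phi p+1$. Together with $\phi(E)\geq1/2$ and the formula for the divergence between normal distributions, this gives
\begin{equation}\label{eq:block}
\KL{q(\bw)}p\leq3+2\KL\phi p=3+\sum_{g=1}^\ell\left(\frac{z_g^{*2}}{v_g}+\frac{s^2}{v_g}-1-\log\frac{s^2}{v_g}\right).
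\end{equation}
On the support of $q(\brho)$, we have $v_1\asymp1$ and $|z_1^*|\leq K_0$, so the first summand is $O\{\log(\ell/\delta)\}$. For $g\geq2$, we have $|z_g^*|\leq L/\ell$ and $(1+1/\ell)^{-1}\leq s^2/v_g\leq(1+1/\ell)^d$. Each of these summands is therefore $O\{L^2/(\ell s)^2+1/\ell\}$, and their total is $O(L^2/\delta^2+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:trial} to the true latent functions with $\delta=\min(\epsilon,1)\asymp\epsilon$. Since $L\lesssim1$, $\ell\asymp N^{1/5}$, $L\leq N\epsilon^5$, and $\log N\leq N\epsilon^2$, we have
\[
L/\ell\lesssim(L/N)^{1/5}\leq\epsilon,\qquad L^2/\delta^2\lesssim LN\epsilon^3\lesssim N\epsilon^2,\qquad\log(\ell/\delta)\lesssim\log N\leq N\epsilon^2 .
\]
Thus $\KL q\Pi\lesssim nN\epsilon^2$, and under $q$ every latent function is uniformly within $O(\epsilon)$ of the truth. By (\ref{eq:model}) and Assumptions \ref{a:bdd} and \ref{a:x}, $|\Delta_a|\lesssim\epsilon$ for all $a$. Lemma~\ref{lem:oracle} now applies with $\Lambda=CnN\epsilon^2\geq n\log N$ for a constant $C\geq1$. It gives $\E_{\hat q}S\lesssim Mn^2\epsilon^2$ with the stated probability, which is (\ref{eq:capped}) by symmetry of the matrices.

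Since $|y|=\min(|y|,1)\max(|y|,1)$, the Cauchy-Schwarz inequality yields
\[
(\E_{\hat q}\Delta_a)^2\leq\E_{\hat q}\max(\Delta_a^2,1)\;\E_{\hat q}\min(\Delta_a^2,1)\leq(1+2T_0^2+2\hat V)\,\E_{\hat q}\min(\Delta_a^2,1).
\]
Summing over $a$ proves (\ref{eq:frob}). Finally, if $H<\infty$, then every spline is bounded by $H$ under $\hat q$, so $\hat V\leq(\sqrt p\,K_xH+dH^2)^2$. \qed

\subsection{Proof of Corollary~\ref{cor:clip}}

Because $\theta_a\in[-T,T]$, the projection of $\theta_a+\Delta_a$ onto this interval is within $\min(|\Delta_a|,2T)$ of $\theta_a$. By Jensen's inequality, the squared error of its mean is at most $\max(1,4T^2)\,\E_{\hat q}\min(\Delta_a^2,1)$. The result follows from (\ref{eq:capped}). \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $\kappa$ be large, and write $B=B_\kappa=n^{1.16}$ and $f(t)=\max(t-1/2,0)$. Note that $\ell\asymp1/\eta\asymp n^{0.26}$. Call a dyad $(i,j)$ \emph{old} if $\max(i,j)\leq n_{\kappa-1}=\log_2n$, and \emph{new} otherwise. For a new dyad, the error in the log-odds at time $t$ is
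\begin{equation}\label{eq:new}
\Delta_{ij}(t)=P_{ij}(t)-f(t)\{1-\beta_2(t)/B\},\qquad P_{ij}(t)=\beta_1(t)+u_i(t)u_j(t)-(-1)^{i+j}.
\end{equation}

\emph{Step 1: the capped loss is small under $\hat q$.} Take the distribution constructed in Lemma~\ref{lem:trial} with $\delta=N^{-1/2}$ and constant targets, namely $(-1)^i$ for $u_i$ and zero for $\beta_1$ and $\beta_2$. Its divergence from $\Pi$ is $O(n\log n)$. Change two of its factors: translate the block of $\beta_2$ by $(0,B,\dots,B)^\top$, and make $\sigma_{\beta_2}^2$ uniform on $I(B)$. Call the result $q$.

For the translated block, $z_2^*=B$, all other $z_g^*$ vanish, and $v_g\asymp B$ for $g\geq2$. By (\ref{eq:gamma}) and (\ref{eq:block}), the two altered terms of (\ref{eq:chain}) are $O(B+\ell\log n)$. Hence $\KL q\Pi\lesssim B$.

Under $q$ we have $|\beta_2(t)-B\{1-b_1(t)\}|\leq\delta$ for all $t$, and $b_1(t)=0$ wherever $f(t)\neq0$. By (\ref{eq:new}), $|\Delta_a|\lesssim\delta$ on new dyads. On old dyads, $|\Delta_a|\lesssim B$. Consequently,
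\[
\KL q\Pi+\sum_a\E_q\min(\Delta_a^2,|\Delta_a|)\lesssim B+n^2M\delta^2+MB\log^2n\lesssim n^{1.46}\log^2n .
\]
Lemma~\ref{lem:oracle} with $\Lambda=n^{1.47}$ shows that $\E_{\hat q}S\lesssim n^{1.47}$ with probability tending to one. We work on this event.

\emph{Step 2: a small capped loss forces $\beta_2$ to be large.} Since $K+1$ is odd, $1/2$ is the midpoint of a knot interval. As $n^{-0.28}=o(\eta)$, there are observation times
\[
\xi_0=\tfrac12+\tfrac14\eta+o(\eta),\qquad\xi_g=\tfrac12-\tfrac g{16}\eta+o(\eta),\quad1\leq g\leq7 .
\]
They lie in that interval, and their pairwise distances are of order $\eta$. On the interval, $P_{ij}$ is a polynomial of degree at most six. Lagrange interpolation therefore gives $|P_{ij}(\xi_0)|\lesssim\max_{1\leq g\leq7}|P_{ij}(\xi_g)|$. Also, $P_{ij}(\xi_g)=\Delta_{ij}(\xi_g)$ for $g\geq1$, because $f(\xi_g)=0$. If $\beta_2(\xi_0)\leq B/2$, then (\ref{eq:new}) implies that every new dyad satisfies
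\[
\eta\lesssim f(\xi_0)/2\leq P_{ij}(\xi_0)-\Delta_{ij}(\xi_0)\lesssim\max_{0\leq g\leq7}|\Delta_{ij}(\xi_g)| ,
\]
and so $S\gtrsim n^2\eta^2\asymp n^{1.48}$. By Step 1 and Markov's inequality,
\begin{equation}\label{eq:small}
\hat q\{\beta_2(\xi_0)\leq B/2\}\lesssim n^{-0.01}.
\end{equation}

\emph{Step 3: passing to the mean.} By Lemma~\ref{lem:aux} below, the block of $\beta_2$ has a log-concave density under $\hat q$. Gr\"unbaum's inequality, in the form given by \citet{lovasz2007}, states that a log-concave probability density assigns mass at least $1/e$ to every closed half-space containing its mean. Since $\beta_2(\xi_0)$ is a linear function of the block, (\ref{eq:small}) forces $\E_{\hat q}\beta_2(\xi_0)>B/2$ for large $\kappa$. Thus
\[
[\hat\bTheta_{\xi_0}-\bTheta_{0\xi_0}]_{11}=\E_{\hat q}\beta_2(\xi_0)+\E_{\hat q}\{u_1(\xi_0)^2\}-1>B/2-1 .
\]
This single entry contributes at least $(B/2-1)^2/(Mn^2)\asymp n^{2.32-2.3}=n^{0.02}$ to the mean squared error. \qed

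\section{Auxiliary Technical Results}\label{app:aux}

We record three routine facts. The first two show that the estimator is well defined. The third follows from the usual mean-field equation \citep[Chapter 10]{bishop2006} and is used only in the counterexample.

\begin{lemma}\label{lem:aux}
Let $H\in[K_0+1,\infty]$. A minimizer $\hat q$ exists, and under any minimizer the basis coefficients have finite second moments. If $H=\infty$, then the factor $\hat q(\bw_k)$ of each $\beta_k$ is a log-concave density.
\end{lemma}

\begin{proof}
Up to a constant, $F$ is the KL divergence to a fixed probability measure, so its sublevel sets are weakly compact. The set $\cQ_H$ is weakly closed, and $F$ is finite at the distribution of Lemma~\ref{lem:trial}. Hence a minimizer exists, and $\KL{\hat q}\Pi<\infty$ because $R$ is bounded below.

Under $\Pi$, the sum $\sum_gz_g^2/v_g$ of a block is chi-squared, and each $|\log v_g|$ has a finite exponential moment of some positive order. Applying (\ref{eq:entropy}) to small multiples of these variables shows that they are $\hat q$-integrable. By independence, $\E_{\hat q}(z_g^2)\,\E_{\hat q}(v_g^{-1})<\infty$, which gives the second moments.

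Let $H=\infty$, and hold all factors of $\hat q$ fixed except that of $\bw_k$. By (\ref{eq:chain}), $F$ equals a finite constant plus $\int q(\bw_k)\{\log q(\bw_k)+\Psi(\bw_k)\}\,d\bw_k$, where
\[
\Psi(\bw_k)=-\alpha\,\E_{\hat q}\{\log p(\cY\mid\cW)\mid\bw_k\}+\frac12\sum_{g=1}^\ell z_g^2\,\E_{\hat q}(v_g^{-1}).
\]
The unique minimizer is proportional to $e^{-\Psi}$. The log-odds are affine in $\bw_k$ and $A$ is convex, so $\Psi$ is convex.
\end{proof}

\end{document}
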